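# A short proof of asymptotic normality for least squares estimation in ordinary differential equation models with numerical error and measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns nonlinear least squares estimation in an ordinary differential equation (ODE) model that is solved by a numerical method of order $p$ with step size $h=O(n^{-\lambda})$. The main theorem of Xue, Miao and Wu (2010) gives the limit law of the estimator for every $\lambda>0$, and shows that the numerical error is negligible when $\lambda>1/(p\wedge4)$. We prove both parts by one short argument, using only Taylor's formula, Hoeffding's inequality and the classical central limit theorem. The argument also reduces the bias bound from $O(h^{(p\wedge4)/2})$ to $O(h^{p\wedge4})$, and so lowers the threshold to $\lambda>1/[2(p\wedge4)]$, which is sharp. The companion sieve theorems for time-varying coefficients do not hold as stated: we give a model satisfying their assumptions in which the estimator of the constant parameter is inconsistent.

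## 1. Introduction

An ODE model is usually fitted to data by solving it numerically inside a least squares criterion. The estimator then carries two errors, one from the measurements and one from the solver. The model with constant parameters is

$$
\frac{dX(t)}{dt}=F\{t,X(t),\beta\},\qquad t\in I=[t_0,T],\qquad X(t_0)=X_0, \tag{1.1}
$$

where $F$ and $X_0\in\mathbb R^K$ are known, and $\beta\in\mathcal B\subset\mathbb R^d$ has true value $\beta_0$. With an additional time-varying parameter $\eta$, it becomes

$$
\frac{dX(t)}{dt}=F\{t,X(t),\beta,\eta(t)\},\qquad X(t_0)=X_0. \tag{1.2}
$$

Xue, Miao and Wu (2010), henceforth XMW, related the step size of the solver to the sample size $n$. Their central result, Theorem 3.2, concerns (1.1) and has two parts. For rapidly decreasing steps, the estimator is asymptotically normal around $\beta_0$. For slowly decreasing steps, it is asymptotically normal around a nearby point that depends on the solver. Their proof combines a uniform strong law, a Donsker theorem, a multivariate Kolmogorov-type inequality and the Z-theorem of Huber (1967) and Pollard (1985).

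The first part can also be deduced from general results. Under its hypothesis, the estimator minimizes the exact mean squared residual up to $o(n^{-1})$, so Theorem 5.23 of van der Vaart (1998) applies; that theorem rests on a chaining inequality. Ogden (2017) gave a short comparison argument for approximate likelihoods, which takes the limit theory of the exact estimator as known. Both routes need the numerical error to be negligible, so neither gives the second part. The textbook expansion of the sample score [Jennrich (1969)] does not apply directly either, because the second derivatives of the numerical solution change with $n$ and are not assumed equicontinuous.

That the bias should have the order of the approximation error is familiar in econometrics [Ackerberg, Geweke and Hahn (2009), Kristensen and Salanié (2017)]. For the fourth-order Runge–Kutta method, Bhaumik and Ghosal (2017) proved Bernstein–von Mises theorems when $h=o(n^{-1/8})$, and anticipated an analogue for least squares. This is our threshold for $p=4$. Their analysis uses fourth-order accuracy of the parameter derivatives of the numerical solution, which we do not need.

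Our proof rests on one observation. The consistency argument already places the estimator in a ball of radius $n^{-\kappa}$ around $\beta_0$, for some $\kappa>0$. On that ball, the numerical score differs by $O(n^{-\kappa})$ from one fixed function of the data. A union bound over a grid costs only a factor $\sqrt{\log n}$, which $n^{-\kappa}$ absorbs. Hence there is no need for chaining, a preliminary root-$n$ rate, a central limit theorem for triangular arrays, or a separate treatment of the two regimes.

Section 2 records what we need about identifiability. Section 3 states the results for (1.1), and Section 4 gives the counterexample for (1.2). Section 5 is a brief discussion. The theorems are proved in the Appendix.

## 2. Identifiability of ODE models

Write $X(t,\beta)$ for the solution of (1.1), $J(t,\beta)$ for its $K\times d$ Jacobian in $\beta$, and $J_0(t)=J(t,\beta_0)$. Let $\|\cdot\|$ be the Euclidean norm and $E_t$ the expectation over the observation time. Put

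$$
\Delta(\beta)=\{E_t\|X(t,\beta)-X(t,\beta_0)\|^2\}^{1/2},\qquad H=E_t(J_0^TJ_0).
$$

Let $\mathcal B$ be compact and let $X$ be continuously differentiable in $\beta$. As usual, this means that $X$ and $J$ are jointly continuous for $t\in I$ and $\beta$ in a neighborhood of $\mathcal B$. Then $X(t,\cdot)$ is Lipschitz on $\mathcal B$, uniformly in $t$: use the mean value theorem for nearby points and boundedness for distant ones. In particular, $\Delta$ is continuous.

The model is *identifiable at $\beta_0$* if $\Delta$ vanishes only at $\beta_0$. In that case, compactness shows that

$$
\Delta\ \text{is bounded away from }0\text{ outside each neighborhood of }\beta_0. \tag{2.1}
$$

Moreover, $\Delta(\beta_0+u)^2=u^THu+o(\|u\|^2)$. If $H$ is nonsingular, this and (2.1) give a constant $c>0$ such that

$$
\Delta(\beta)\ge c\|\beta-\beta_0\|\qquad\text{for all }\beta\in\mathcal B. \tag{2.2}
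$$

## 3. ODE models with constant parameters

### 3.1. Measurement model and estimator

The data $(t_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(t,Y)$, where

$$
Y=X(t,\beta_0)+\varepsilon,\qquad E(\varepsilon\mid t)=0,\qquad E(\varepsilon\varepsilon^T\mid t)=\Sigma. \tag{3.1}
$$

We write $P$ for expectation over $(t,Y)$ and $P_n$ for the sample average.

A solver produces values $X_j^h$ on a grid $t_0=s_0<\dots<s_m=T$ with largest step $h=h_n$. Let $\tilde X(t,\beta)$ be the piecewise cubic Hermite interpolant with values $X_j^h$ and slopes $F(s_j,X_j^h,\beta)$, and let $\tilde J(t,\beta)$ be its Jacobian in $\beta$. The estimator (any measurable choice) and its population counterpart are

$$
\hat\beta_n\in\arg\min_{\beta\in\mathcal B}P_n\|Y-\tilde X(t,\beta)\|^2,\qquad
\tilde\beta_n\in\arg\min_{\beta\in\mathcal B}P\|Y-\tilde X(t,\beta)\|^2 .
$$

The exact sandwich covariance matrix is

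$$
V_1=H^{-1}P(J_0^T\varepsilon\varepsilon^TJ_0)H^{-1}=H^{-1}E_t(J_0^T\Sigma J_0)H^{-1}.
$$

Its numerical counterpart $\tilde V_1$ is obtained from the first expression by replacing $J_0$ with $\tilde J(t,\tilde\beta_n)$, also inside $H$, and $\varepsilon$ with $Y-\tilde X(t,\tilde\beta_n)$.

### 3.2. Asymptotic properties

We use the following conditions. The labels in brackets are the corresponding assumptions of XMW. Constants do not depend on $t$, $\beta$ or $h$.

- **C1.** $\mathcal B$ is compact, $X$ and $Y$ are bounded, and $\Sigma$ is positive definite. [A1–A3, A9]
- **C2.** $F$ is Lipschitz in $X$. It is jointly continuous, as are its partial derivatives in $(t,X)$ up to order $p$. [Standing assumption, A4]
- **C3.** The solver has order $p$, that is, $\max_j\|X_j^h-X(s_j,\beta)\|\le Ch^p$. [A5]
- **C4.** The model is identifiable at $\beta_0$. [A6]
- **C5.** $X$ and $\tilde X$ have continuous first and second derivatives in $\beta$, bounded by $C$. [A7, A8]
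- **C6.** $\beta_0$ is interior to $\mathcal B$, and $H$ is nonsingular. [A10–A13; see Remark 1]

Put $r=p\wedge4=\min(p,4)$.

**Theorem 3.1.** *Assume C1–C5 and $h=O(n^{-\lambda})$ for some $\lambda>0$. Then $\hat\beta_n\to\beta_0$ almost surely.*

**Theorem 3.2.** *Assume C1–C6 and $h=O(n^{-\lambda})$ for some $\lambda>0$. Then*

$$
\hat\beta_n-\tilde\beta_n=H^{-1}P_n(J_0^T\varepsilon)+o(n^{-1/2})\quad\text{almost surely}, \tag{3.2}
$$

$$
\|\tilde\beta_n-\beta_0\|=O(h^r),\qquad\|\tilde V_1-V_1\|=O(h^{r/2}). \tag{3.3}
$$

*Consequently:*

(i) *if $\lambda>1/(2r)$, then $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,V_1)$;*

(ii) *for every $\lambda>0$, $\sqrt n\,\tilde V_1^{-1/2}(\hat\beta_n-\tilde\beta_n)\xrightarrow{d}N(0,I_d)$.*

These statements contain Theorems 3.1 and 3.2 of XMW. There, (i) requires $\lambda>1/r$, the bias bound is $O(h^{r/2})$, and (ii) is written as convergence to $N(0,\tilde V_1)$.

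The ingredients of the proof are classical. Applying an exponential inequality on a grid in a shrinking neighborhood is the device of Bahadur (1966); see He and Shao (1996) for general M-estimators. Expanding the expected score instead of the sample score goes back to Huber (1967). Bounding a first derivative through the function and its second derivative is Landau's inequality, which XMW also use in a multivariate form.

**Remark 1.** Uniformity of the constants in C3 and C5 is used in the proofs of XMW as well. For part (ii), they state their interiority and nonsingularity conditions at $\tilde\beta_n$ instead of $\beta_0$. However, $H$ must be nonsingular for the matrix $V_1$ in their conclusion to exist. Also, interiority of $\tilde\beta_n$ has to be read uniformly in $n$, as Remark 2 shows. The proof below gives $\tilde\beta_n\to\beta_0$ without using C6, so uniform interiority of $\tilde\beta_n$ for large $n$ is the same as interiority of $\beta_0$.

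**Remark 2.** Take $X'=\beta$ on $[0,1]$ with $X_0=\beta_0=0$. Let $t$ and $\varepsilon$ be independent and uniform on $[0,1]$ and $[-1,1]$. For $p\le4$, the scheme $X_{j+1}^h=X_j^h+h(\beta-h^p)$ has order $p$. Here $\tilde X(t,\beta)-\beta t=-h^pt+O(h^{p+1})$ does not depend on $\beta$, so $\tilde\beta_n\sim h^p$.

If $\mathcal B=[-1,1]$ and $h^p\sim n^{-1/2}$, then (3.2) gives $\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N(1,V_1)$. Thus the threshold in (i) cannot be lowered under these conditions.

If $\mathcal B=[0,1]$ and $h^p\sim n^{-1}$, then $\tilde\beta_n$ is interior for each large $n$. Yet $\sqrt n(\hat\beta_n-\tilde\beta_n)\ge-\sqrt n\,\tilde\beta_n\to0$, so (ii) fails. Thus interiority for each $n$ separately is not enough.

## 4. ODE models with both constant and time-varying parameters

### 4.1. Measurement model and estimator

For (1.2), XMW assume that $\eta_0$ belongs to a Hölder class $\mathcal A$ of smoothness $\varrho$. Their estimator $(\hat\beta_n,\hat\eta_n)$ minimizes $P_n\|Y-\tilde X(t,\beta,\eta)\|^2$ over $\mathcal B\times\mathcal A_n$. The sieve $\mathcal A_n$ consists of splines on about $n^v$ intervals, with B-spline coefficients bounded by $\ell_n$.

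Fix a smooth, odd, nondecreasing function $\varphi$ with $\varphi(z)=z$ for $|z|\le1$ and $\varphi(z)=\pi$ for $z\ge4$. On $I=[0,1]$, consider

$$
X_1'=\sin\varphi(\eta),\qquad X_2'=\beta+1-\cos\varphi(\eta),\qquad X(0)=0, \tag{4.1}
$$

with $\mathcal B=[-1,1]$, $\beta_0=0$ and $\eta_0\equiv0$. The true trajectory is zero. Let $(t,Y)=(t,\varepsilon)$ be uniform on $[0,1]\times[-1,1]^2$.

Let $\mathcal A$ be the class of 1-Lipschitz functions. Let $\mathcal A_n$ consist of the continuous piecewise linear functions on $4\lceil n^{1/3}\rceil$ equal intervals that are bounded by $\ell_n=n^{1/7}$. Thus $\varrho=1$ and $v=1/3=1/(1+2\varrho)$, the value that XMW identify as optimal.

### 4.2. Asymptotic properties

**Theorem 4.1.** *In this model, suppose that $\|\tilde X-X\|=O(n^{-1})$ uniformly on $I\times\mathcal B\times\mathcal A_n$. Then $\hat\beta_n$ does not converge to $\beta_0$ in probability.*

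The hypothesis holds for exact integration, $\tilde X=X$. It also holds for Euler's method with $h=n^{-2}$, because the members of $\mathcal A_n$ have Lipschitz constant $O(n)$.

The model satisfies the assumptions A1–A4, A9, A10 and B1–B7 of XMW. All but the following are immediate.

- *Compact convex range (A2).* The range of $F$ is the sum of a unit circle and a vertical segment of length 2. This set is compact and convex and contains $0$, so it contains all trajectories. Constant functions $\eta$ reach each of its points at $t=1$.
- *Identifiability (B3).* If $X\equiv0$, continuity forces $\varphi(\eta)$ to be constantly $0$, $\pi$ or $-\pi$. The last two cases require $\beta=-2\notin\mathcal B$. Hence $\eta\equiv0$ and $\beta=0$.
- *Smoothness (B4, B5).* $X$ is affine in $\beta$. Its derivatives in $\eta$ are $a\mapsto\int_0^tF_\eta a$ and $(a_1,a_2)\mapsto\int_0^tF_{\eta\eta}a_1a_2$. They are uniformly bounded on $L_2$. They are continuous because $L_2$ convergence within $\mathcal A$ implies uniform convergence. For exact integration, B5 is the same as B4.
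- *Nonsingular covariance (B6).* At the truth, the derivatives in $\beta$ and $\eta$ are $(0,t)^T$ and $(\int_0^ta,0)^T$, which are orthogonal. Their covariance formula therefore gives $V_2=E\varepsilon_2^2/Et^2=1$.

Each of Theorems 4.1–4.3 of XMW implies that $\hat\beta_n\to\beta_0$ in probability. Hence none of the three holds as stated.

**Remark 3.** The proofs in XMW treat $\partial X/\partial\eta$ as multiplication by a function. It is an integral operator, and the analogue of (2.2) fails for it. This ill-posedness is known from nonparametric estimation of dynamics [Paul, Peng and Burman (2016)]. Our example exploits it through the rapid oscillations familiar from relaxed controls [Young (1969)]. An oscillating $\eta$ fits the noise in the first coordinate and creates a drift in the second, which $\beta$ must cancel.

## 5. Discussion

The differential equation enters the proof of Theorem 3.2 only through the bound $\tilde X-X=O(h^r)$. The same proof therefore covers other approximate regression functions with a polynomially small uniform error and bounded first and second parameter derivatives. For a fourth-order solver, it shows that $h=o(n^{-1/8})$ makes the numerical error negligible.

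We do not offer a corrected limit theory for (1.2). By Theorem 4.1, such a theory needs stronger assumptions or a different estimator, for instance one with fewer knots or a roughness penalty.

## Appendix: Proofs

Put $\delta=h^r$ and $\tau_n=(n^{-1}\log n)^{1/2}$. All $O(\cdot)$ terms are uniform in $t$, $Y$ and $\beta$.

**Lemma 1.** *Under C1–C5, $\tilde X(t,\beta)-X(t,\beta)=O(\delta)$. If $\beta_0$ is interior to $\mathcal B$, then also $\tilde J(t,\beta_0)-J_0(t)=O(\delta^{1/2})$.*

**Proof.** Differentiating (1.1) and using C1 and C2 shows that the time derivatives of $X$ up to order $r$ are uniformly bounded. Let $Q$ be the Taylor polynomial of $X(\cdot,\beta)$ at $s_j$ of degree $r-1\le3$. On $[s_j,s_{j+1}]$ we have $X-Q=O(h^r)$ and $X'-Q'=O(h^{r-1})$. By C2 and C3, the cubic $\tilde X-Q$ therefore has endpoint values $O(h^r)$ and endpoint slopes $O(h^{r-1})$. After the interval is rescaled to $[0,1]$, all four data are $O(h^r)$. They determine the cubic linearly, so $\tilde X-Q=O(h^r)$. This proves the first claim.

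For a unit vector $u$ and small $s>0$, Taylor's formula and C5 give

$$
s\{\tilde J(t,\beta_0)-J_0(t)\}u=(\tilde X-X)(t,\beta_0+su)-(\tilde X-X)(t,\beta_0)+O(s^2)=O(\delta+s^2).
$$

Take $s=\delta^{1/2}$. ∎

**Lemma 2.** *Let $U_n\subset\mathcal B$ be nonrandom sets. Suppose that, for $\beta\in U_n$, the functions $g_{n,\beta}(t,Y)$ are bounded by $a_n$ and are Lipschitz in $\beta$ with a fixed constant. Then, almost surely,*

$$
\sup_{\beta\in U_n}\|(P_n-P)g_{n,\beta}\|=O(a_n\tau_n+n^{-1}).
$$

**Proof.** We may treat each coordinate separately. Choose $O(n^d)$ points of $U_n$ such that every point of $U_n$ is within $1/n$ of one of them. Restricting the supremum to these points changes it by $O(1/n)$. At each of them, the inequality of Hoeffding (1963) states that

$$
\Pr\{|(P_n-P)g_{n,\beta}|>a_nx\}\le2e^{-nx^2/2}.
$$

For $x=\sqrt{2(d+2)}\,\tau_n$, these probabilities add up to $O(n^{-2})$. Apply the Borel–Cantelli lemma. ∎

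**Proof of Theorem 3.1.** Let $M_\beta=\|Y-X(t,\beta)\|^2$, which is bounded and Lipschitz in $\beta$. By (3.1), $PM_\beta-PM_{\beta_0}=\Delta(\beta)^2$. By Lemma 1 and the definition of $\hat\beta_n$, we have $P_nM_{\hat\beta_n}\le P_nM_{\beta_0}+O(\delta)$. Lemma 2 with $U_n=\mathcal B$ now gives

$$
\Delta(\hat\beta_n)^2=O(\delta+\tau_n)\quad\text{almost surely}. \tag{A.1}
$$

The theorem follows from (2.1). ∎

**Proof of Theorem 3.2.** *Localization.* By (3.1), $\tilde\beta_n$ minimizes the $L_2(P)$ distance from $\tilde X(\cdot,\beta)$ to $X(\cdot,\beta_0)$. By Lemma 1, this distance equals $\Delta(\beta)+O(\delta)$. Comparing with $\beta=\beta_0$ gives $\Delta(\tilde\beta_n)=O(\delta)$, and (2.2) yields the first bound in (3.3).

Fix $0<\kappa<\min(\lambda r/2,1/4)$, and let $U_n$ be the ball of radius $n^{-\kappa}$ around $\beta_0$. By the bound just proved, (A.1) and (2.2), almost surely both $\tilde\beta_n$ and $\hat\beta_n$ lie in $U_n\subset\operatorname{int}\mathcal B$ for all large $n$. For $\beta\in U_n$, Lemma 1 and C5 give

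$$
\|\tilde X(t,\beta)-X(t,\beta_0)\|+\|\tilde J(t,\beta)-J_0(t)\|=O(\delta^{1/2}+\|\beta-\beta_0\|)=O(n^{-\kappa}). \tag{A.2}
$$

At $\beta=\tilde\beta_n$, the middle term is $O(\delta^{1/2})$. So the substitutions that turn $V_1$ into $\tilde V_1$ change each bounded factor by $O(\delta^{1/2})$. Since $H$ is nonsingular, the second bound in (3.3) follows.

*Linearization.* Put

$$
\psi_\beta=\tilde J(t,\beta)^T\{Y-\tilde X(t,\beta)\},\qquad\Psi(\beta)=P\psi_\beta .
$$

Both minimizers are interior, so $P_n\psi_{\hat\beta_n}=0$ and $\Psi(\tilde\beta_n)=0$. On $U_n$, the function $\psi_\beta-J_0^T\varepsilon$ is $O(n^{-\kappa})$ by (A.2), and it is Lipschitz in $\beta$ by C5. Apply Lemma 2 to this function and evaluate at $\hat\beta_n$. Since $P(J_0^T\varepsilon)=0$, we get

$$
-\Psi(\hat\beta_n)=P_n(J_0^T\varepsilon)+O(n^{-\kappa}\tau_n)\quad\text{almost surely}. \tag{A.3}
$$

By (3.1), C5 and (A.2), the derivative of $\Psi$ on $U_n$ is

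$$
-E_t(\tilde J^T\tilde J)+\sum_{j=1}^KE_t\Big[\{X_j(t,\beta_0)-\tilde X_j(t,\beta)\}\frac{\partial^2\tilde X_j(t,\beta)}{\partial\beta\,\partial\beta^T}\Big]=-H+O(n^{-\kappa}).
$$

Integrating along the segment from $\tilde\beta_n$ to $\hat\beta_n$ turns (A.3) into

$$
\{H+O(n^{-\kappa})\}(\hat\beta_n-\tilde\beta_n)=P_n(J_0^T\varepsilon)+O(n^{-\kappa}\tau_n).
$$

Lemma 2 gives $P_n(J_0^T\varepsilon)=O(\tau_n)$ almost surely, and $n^{-\kappa}\tau_n=o(n^{-1/2})$. This proves (3.2).

The central limit theorem for the i.i.d. vectors $J_0(t_i)^T\varepsilon_i$ now gives $\sqrt n(\hat\beta_n-\tilde\beta_n)\xrightarrow{d}N(0,V_1)$. The matrix $V_1$ is positive definite because $H$ and $\Sigma$ are. Parts (i) and (ii) follow from (3.3). ∎

The remaining proof concerns only the counterexample.

**Proof of Theorem 4.1.** For a path $x:[0,1]\to\mathbb R^2$, define

$$
G_n(x)=P_n\|Y\|^2-P_n\|Y-x(t)\|^2=P_n\{2\varepsilon^Tx(t)-\|x(t)\|^2\}.
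$$

Let $\hat x$ be the exact solution of (4.1) at $(\hat\beta_n,\hat\eta_n)$. Up to $O(1/n)$, it maximizes $G_n$ among the trajectories with parameters in $\mathcal B\times\mathcal A_n$. We show that $G_n(\hat x)$ has order at least $n^{-2/3}$, and that consistency would force it to be smaller. Write $\|\cdot\|_2$ for the norm of $L_2[0,1]$.

*Step 1: a lower bound.* Let $b=\lceil n^{1/3}\rceil$, and split $[0,1]$ into equal blocks $I_1,\dots,I_b$. Let $\zeta$ be the 1-periodic piecewise linear function with values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. For $a\in(0,1]$ and signs $\sigma_j$, choose the admissible parameters

$$
\eta(t)=a\sigma_j\zeta(bt)\quad(t\in I_j),\qquad\beta=-\int_0^1(1-\cos a\zeta).
$$

On $I_j$, their trajectory is $x(t)=b^{-1}(\sigma_ju_1(bt),u_2(bt))^T$, where

$$
u_1(s)=\int_0^s\sin a\zeta,\qquad u_2(s)=\int_0^s(\beta+1-\cos a\zeta).
$$

Both functions are 1-periodic and bounded by $a$, and $u_1\ge a/16$ on $[\frac14,\frac34]$.

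Take $\sigma_j$ to be the sign of $Z_j=\sum_i\varepsilon_{i1}u_1(bt_i)1\{t_i\in I_j\}$. The second coordinate of $x$ is nonrandom, so

$$
G_n(x)\ge\frac2{nb}\sum_{j=1}^b|Z_j|-\frac{2a^2}{b^2}-O_p\Big(\frac1{b\sqrt n}\Big).
$$

We have $EZ_j^2\ge c_1a^2n/b$ and $EZ_j^4\le4(a^2n/b)^2$. Hölder's inequality then gives

$$
E|Z_j|\ge(EZ_j^2)^{3/2}(EZ_j^4)^{-1/2}\ge c_2a\sqrt{n/b},
$$

where $c_1,c_2\in(0,1]$ are absolute constants. Changing one observation changes $\sum_j|Z_j|$ by at most 2, so its variance is at most $2n$ by the inequality of Efron and Stein (1981). Taking $a=c_2/2$, we obtain

$$
G_n(\hat x)\ge\{c_2^2/2-o_p(1)\}\,n^{-2/3}. \tag{A.4}
$$

*Step 2: an upper bound.* Split $[0,1]$ into $k=o(\sqrt n)$ equal cells. For any trajectory $x$, let $\bar x$ be the step function that agrees with $x$ at the left endpoint of each cell, and put $y=x-\bar x$. Since $\|x\|^2\ge\frac12\|\bar x\|^2-\|y\|^2$,

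$$
G_n(x)\le P_n(2\varepsilon^T\bar x-\tfrac12\|\bar x\|^2)+P_n\|y\|^2+2P_n(\varepsilon^Ty).
$$

We bound the three terms in turn.

- A cell with $N>0$ observations and error sum $S$ contributes at most $2\|S\|^2/(nN)$ to the first term. This bound has mean $O(1/n)$.
- On each cell, $\|y\|^2\le k^{-1}\int_{\rm cell}\|x'\|^2$. By Chebyshev's inequality, every cell contains at most $2n/k$ observations, except with probability at most $k^2/n$. The second term is then at most $2k^{-2}\|x'\|_2^2$.
- The third term equals $2\int_0^1x'(s)^TW(s)\,ds$, where $nW(s)$ is the sum of those $\varepsilon_i$ for which $t_i$ exceeds $s$ and lies in the same cell. Here $E\|W\|_2^2\le1/(nk)$.

Thus, uniformly over trajectories,

$$
G_n(x)\le O_p(1)\Big\{\frac kn+\frac{\|x'\|_2^2}{k^2}+\frac{\|x'\|_2}{\sqrt{nk}}\Big\}. \tag{A.5}
$$

*Step 3: the contradiction.* All trajectories start at $0$ and have speed at most 3, so they lie in a compact subset of $C([0,1],\mathbb R^2)$. The law of large numbers on finite nets gives $\sup_x|G_n(x)+\|x\|_2^2|\to0$ almost surely. Since $G_n(\hat x)\ge G_n(0)-O(1/n)$ and $G_n(0)=0$, it follows that $\|\hat x\|_2\to0$. By compactness, $\hat x\to0$ uniformly.

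Suppose that $\hat\beta_n\to0$ in probability. The identity $\sin^2z+(1-\cos z)^2=2(1-\cos z)$ and (4.1) give

$$
\|\hat x'\|_2\le|\hat\beta_n|+[2\{\hat x_2(1)-\hat\beta_n\}]^{1/2}=o_p(1).
$$

Choose constants $w_n\to0$ with $w_n\ge n^{-1/2}$ and $\Pr(\|\hat x'\|_2\le w_n)\to1$. With $k=\lceil(nw_n^2)^{1/3}\rceil$, (A.5) gives

$$
G_n(\hat x)\le O_p(w_n^{2/3}n^{-2/3})=o_p(n^{-2/3}).
$$

This contradicts (A.4). ∎
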